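# Checking strong optimality in interval convex quadratic programs: rank bounds and their tightness under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to check that a given vector is optimal for every scenario of an interval convex quadratic program. Let the program have $n$ variables and $m$ constraints other than sign restrictions, and let $t$ sign restrictions be active at the vector. For equations with nonnegative variables, the criterion of Xia, Li, Zhang and Li uses $2^{n-t}$ linear systems. We show that it can reject a strongly optimal vector when an uncertain Hessian entry joins two nonzero coordinates. We then prove an exact criterion for programs in general form. After polynomial-time preprocessing, it uses $2^{\rho}$ systems if there is no such entry and at most $2^{\rho}\rho!$ systems otherwise, where $\rho\le\min\{m,n-t\}$. For an exact constraint matrix, a second criterion is polynomial when the degeneracy of the vector is bounded. Under the Strong Exponential Time Hypothesis (SETH), the exponents in all three bounds are optimal, already for equations with nonnegative variables.

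**Keywords:** interval convex quadratic program, strongly optimal solution, symmetric interval matrix, Rado's theorem, SETH.

## §1 Introduction

A vector is strongly optimal for an interval program if it is optimal for every choice of the data within the given intervals. For interval linear programs, Hladík [5] proved that checking this property is co-NP-complete even if only the objective is uncertain. In that setting he also showed that the problem is polynomial at a nondegenerate basic solution. Linear programs in general form were treated in [7], and a related notion of robust optimality in [6]. The orthant decomposition in [6] uses $2^{n-t}$ linear systems, where $n-t$ counts the variables that are free or positive. It is noted there that $n-t\le m$ at a basic solution of the equality form. Weak optimality, which we do not consider, was studied by Rada et al. [13].

For interval convex quadratic programming (IvCQP), the optimal value range in general form was studied in [8]. Optimality of a given vector was studied by Xia et al. [16] for three canonical forms. Their Theorem 4.1 tests strong optimality for equations with nonnegative variables by $2^{n-t}$ linear systems, and they suggest the general form as a further step. Here $n-t$ can be far larger than $m$, since an optimal solution of a quadratic program need not be basic. Moreover, their test lets the coordinates of the gradient vary independently, whereas an off-diagonal Hessian entry moves two coordinates together. As a result, their condition is sufficient but not always necessary (Example 1).

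In this paper, we obtain the following results.

1. Theorem 3.1 is an exact criterion for IvCQP in general form. It uses at most $2^\rho\rho!$ systems, where $\rho\le\min\{m,n-t\}$. It uses $2^\rho$ systems if no uncertain Hessian entry joins two nonzero coordinates of the vector. Thus strong optimality is fixed-parameter tractable in $m$, with all data uncertain and at an arbitrary vector. To our knowledge, this is new even for interval linear programs in general form.
2. Theorem 3.2 reduces the test to at most $(m+n)^{\delta+1}$ numerical inequalities, where $\delta$ is the degeneracy of the vector. It assumes that the constraint matrix is exact in certain positions. It extends the polynomial case of [5] to quadratic objectives and to nonbasic and degenerate vectors.
3. Theorem 4.1 shows that, under SETH, none of these exponents can be lowered for equations with nonnegative variables. In particular, under SETH the criterion of [16] cannot be repaired by any test running in time $2^{O(n-t)}$ times a polynomial.

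Several of our tools come from elsewhere. The dependency caused by symmetry is well known for interval linear systems [4]. Our reduction of the constraints uses Rado's theorem [14], in the spirit of the theory of mixed matrices [11]. The grouping of Boolean variables in Section 4 is standard, see [12], and factorial lower bounds for other problems appear in [10]. Related parameterized results concern zonotope containment [3] and bilevel programs [2]; the "dual dimension" in [2] is an analogue of $\delta$.

## §2 Preliminaries

An interval matrix is written $\mathbf A=[\underline A,\overline A]=[A_c-A_\Delta,A_c+A_\Delta]$, and similarly for vectors. Entries of radius zero are called exact. The $i$-th row of $A$ is $A_{i,\cdot}$, and index sets used as subscripts denote subvectors and submatrices. We write $e_j$ for a unit vector, $e$ for the vector of ones, and $T_z=\operatorname{diag}(z)$. In statements about running time the data are rational, and $L$ is the input length.

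Let $\{1,\dots,m\}$ be partitioned into $E$ and $I$, and let $J\subseteq\{1,\dots,n\}$. The IvCQP problem in general form is the family of programs

$$\min\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad A_{E,\cdot}x=b_E,\quad A_{I,\cdot}x\le b_I,\quad x_J\ge0, \tag{1}$$

with $Q\in\mathbf Q$, $c\in\mathbf c$, $A\in\mathbf A$ and $b\in\mathbf b$. Each member is called a scenario. The matrices $Q_c$ and $Q_\Delta$ are symmetric, $Q$ ranges over the symmetric members of $\mathbf Q$, and all of these are assumed positive semidefinite. Admitting nonsymmetric members gives the same objective functions, because $x^TQx$ depends only on $(Q+Q^T)/2$.

The canonical forms of [16] are

- (A) $\mathbf Ax=\mathbf b$, $x\ge0$;
- (B) $\mathbf Ax\le\mathbf b$;
- (C) $\mathbf Ax\le\mathbf b$, $x\ge0$.

**Definition 2.1.** A vector $x^*$ is *strongly feasible* (*strongly optimal*) if it is feasible (optimal) in every scenario of (1).

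Fix $x^*$ and put

$$S=\{j:x_j^*\ne0\},\qquad G=\{j\in J:x_j^*=0\},\qquad t=|G|,\qquad U=\{1,\dots,n\}\setminus G.$$

The values of $A_{i,\cdot}x^*$ fill the interval with center $(A_cx^*)_i$ and radius $(A_\Delta|x^*|)_i$. Hence $x^*$ is strongly feasible if and only if

$$x^*_J\ge0,\quad (A_cx^*-b_c)_E=0,\quad (A_\Delta|x^*|+b_\Delta)_E=0,\quad (A_cx^*+A_\Delta|x^*|)_I\le\underline b_I .$$

For such a vector, the constraints that are active in every scenario are those in

$$F=E\cup\{i\in I:(A_cx^*-A_\Delta|x^*|)_i=\overline b_i\},$$

and we have $(A_\Delta)_{F,S}=0$.

Next, we describe the set $\Gamma$ of all gradients $Qx^*+c$. Let $H$ be the set of pairs $\{i,j\}\subseteq S$ with $i\ne j$ and $(Q_\Delta)_{ij}>0$. Put $g^0=Q_cx^*+c_c$ and

$$v_{ij}=(Q_\Delta)_{ij}(x_j^*e_i+x_i^*e_j)\quad(\{i,j\}\in H),\qquad
r_j=\begin{cases}(c_\Delta)_j+(Q_\Delta)_{jj}|x_j^*|,&j\in S,\\ (c_\Delta+Q_\Delta|x^*|)_j,&j\notin S.\end{cases}$$

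**Lemma 2.1.** *The set $\Gamma$ consists of the vectors $g^0+\sum_j\xi_jr_je_j+\sum_H\xi_{ij}v_{ij}$ with all $\xi_j,\xi_{ij}\in[-1,1]$. Consequently,*

$$\psi(d):=\min_{g\in\Gamma}g^Td=(g^0)^Td-\sum_jr_j|d_j|-\sum_H|v_{ij}^Td|. \tag{2}$$

**Proof.** The independent parameters $c_j$, $Q_{jj}$ and $Q_{ij}=Q_{ji}$ $(i<j)$ move the gradient along $e_j$, $x_j^*e_j$ and $x_j^*e_i+x_i^*e_j$, respectively. The last vector is a multiple of a unit vector unless $i,j\in S$. Adding up the segments parallel to each $e_j$ gives the radii $r_j$. □

Let $R\subseteq F$, $A\in\mathbf A$ and $g\in\Gamma$. By Farkas' lemma, exactly one of the following two systems is solvable:

$$(g+A_{R,\cdot}^Ty)_U=0,\qquad (g+A_{R,\cdot}^Ty)_G\ge0,\qquad y_{R\cap I}\ge0; \tag{3}$$

$$A_{R\cap E,\cdot}\,d=0,\qquad A_{R\cap I,\cdot}\,d\le0,\qquad d_G\ge0,\qquad g^Td<0. \tag{4}$$

**Definition 2.2.** A set $R\subseteq F$ is *sufficient* if (3) is solvable for all $A\in\mathbf A$ and $g\in\Gamma$.

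**Lemma 2.2.** *A strongly feasible vector $x^*$ is strongly optimal if and only if $F$ is sufficient.*

**Proof.** "Only if": Take $A\in\mathbf A$ and $g=Qx^*+c\in\Gamma$. Change the rows outside $F$, together with their right-hand sides, so that they become inactive at $x^*$. This is possible by the definition of $F$, and it does not affect (3). The Karush–Kuhn–Tucker (KKT) conditions of the resulting scenario are (3) with $R=F$.

"If": In any scenario, extend a solution of (3) by zeros. This gives KKT multipliers, so $x^*$ is optimal by convexity. □

We shall use the following two results.

**Theorem 2.1** (Rado [14]). *Let $X_1,\dots,X_k$ be subsets of a finite-dimensional vector space. There are linearly independent vectors $a_i\in X_i$, $i=1,\dots,k$, if and only if $\dim\operatorname{span}\bigcup_{i\in R}X_i\ge|R|$ for every $R\subseteq\{1,\dots,k\}$.*

**Theorem 2.2** (see [15]). *A minimizer of a rational-valued submodular set function that can be evaluated in polynomial time can be found in polynomial time.*

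## §3 Checking strongly optimal solutions in the general form

In this section, we first discard the constraints that cannot contribute to strong optimality. Let $x^*$ be strongly feasible. For $i\in F$, put

$$X_i=\{A_{i,U}^T:A\in\mathbf A\}\subseteq\mathbb R^U,\qquad W_i=\operatorname{span}X_i .$$

The space $W_i$ is spanned by $(A_c)_{i,U}^T$ and the vectors $e_j$ with $j\in U$ and $(A_\Delta)_{ij}>0$. The function

$$f(R)=\dim\sum_{i\in R}W_i-|R|,\qquad R\subseteq F,$$

is submodular, so the union $R^*$ of its minimizers is again a minimizer. Since $f$ is integer-valued, $R^*$ is the unique minimizer of the submodular function $f(R)-|R|/(m+1)$. By Theorem 2.2, it can be found in polynomial time. Put

$$W=\sum_{i\in R^*}W_i,\qquad \Gamma_U=\{g_U:g\in\Gamma\}.$$

**Lemma 3.1.** *We have $\dim W\le\min\{m,n-t\}$. The set $F$ is sufficient if and only if $R^*$ is sufficient, and in that case $\Gamma_U\subseteq W$.*

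**Proof.** From $f(R^*)\le f(\emptyset)=0$ we get $\dim W\le|R^*|\le m$. Also $\dim W\le|U|=n-t$. If $R^*$ is sufficient, then so is $F$, because multipliers can be extended by zeros.

Suppose that $F$ is sufficient, and fix $A\in\mathbf A$ and $g\in\Gamma$. For every nonempty $R\subseteq F\setminus R^*$, maximality of $R^*$ gives $f(R^*\cup R)\ge f(R^*)+1$, that is,

$$\dim\Big(W+\sum_{i\in R}W_i\Big)\ge\dim W+|R|+1 .$$

Let $W'=W+\operatorname{span}\{g_U\}$. Since $\dim W'\le\dim W+1$, the images of the sets $X_i$, $i\in F\setminus R^*$, in $\mathbb R^U/W'$ satisfy the condition of Theorem 2.1. Hence there are vectors $a_i\in X_i$, $i\in F\setminus R^*$, that are linearly independent modulo $W'$.

Replace $A_{i,U}$ by $a_i^T$ for these $i$. The new matrix belongs to $\mathbf A$, so (3) has a solution $y$ for this matrix, with $R=F$. In particular,

$$g_U+\sum_{i\in R^*}y_iA_{i,U}^T+\sum_{i\in F\setminus R^*}y_ia_i=0 .$$

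Reducing modulo $W'$ gives $y_i=0$ for all $i\in F\setminus R^*$. Therefore $y_{R^*}$ solves (3) for the original pair $(A,g)$ with $R=R^*$, and $g_U\in W$. □

By Lemma 2.1, the inclusion $\Gamma_U\subseteq W$ says that $W$ contains the restrictions to $U$ of $g^0$, of all $r_je_j$ and of all $v_{ij}$. It can thus be checked by Gaussian elimination.

Now put

$$P=\{j\in U:\ r_j>0\ \text{ or }\ (A_\Delta)_{ij}>0\text{ for some }i\in R^*\},$$

and let $\rho$ be the rank of the vectors

$$e_j\quad(j\in P),\qquad v_{ij}\quad(\{i,j\}\in H). \tag{5}$$

Let $\Omega$ be the set of $s\in\{\pm1\}^{P\cup H}$ for which some $d$ satisfies $s_jd_j>0$ for all $j\in P$ and $s_{ij}v_{ij}^Td>0$ for all $\{i,j\}\in H$. Thus $\Omega$ indexes the regions cut out by the hyperplanes with normals (5). For $s\in\Omega$, define $z\in\{\pm1\}^n$ by $z_j=s_j$ for $j\in P$ and $z_j=1$ otherwise, and put

$$g^s=g^0-\sum_jz_jr_je_j-\sum_Hs_{ij}v_{ij}.$$

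**Theorem 3.1.** *A vector $x^*$ is strongly optimal for (1) if and only if it is strongly feasible, $\Gamma_U\subseteq W$, and for each $s\in\Omega$ the linear system*

$$\begin{cases}(A_c-A_\Delta T_z)_{i,\cdot}\,d\le0,& i\in R^*,\\ (A_c+A_\Delta T_z)_{i,\cdot}\,d\ge0,& i\in R^*\cap E,\\ d_G\ge0,\\ (g^s)^Td<0\end{cases} \tag{6}$$

*has no solution. Whenever the first two conditions hold, we have $\rho\le\min\{m,n-t\}$ and*

$$|\Omega|=2^\rho\ \text{ if }H=\emptyset,\qquad |\Omega|\le2^\rho\rho!\ \text{ in general}.$$

*With $k=\min\{m,n-t\}$, strong optimality can be decided in time $2^kL^{O(1)}$ if $H=\emptyset$, and in time $2^kk!\,L^{O(1)}$ in general.*

**Proof.** "Only if": Let $x^*$ be strongly optimal. Then it is strongly feasible, and by Lemmas 2.2 and 3.1 the set $R^*$ is sufficient and $\Gamma_U\subseteq W$. Suppose that $d$ solves (6) for some $s$. Both matrices $A_c\pm A_\Delta T_z$ belong to $\mathbf A$, and $g^s\in\Gamma$. For $i\in R^*\cap E$, choose a convex combination of their $i$-th rows that vanishes on $d$. For every other $i$, choose the $i$-th row of $A_c-A_\Delta T_z$. These rows form a matrix $A\in\mathbf A$ for which $d$ solves (4) with $R=R^*$ and $g=g^s$. This contradicts the sufficiency of $R^*$.

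"If": Let $x^*$ be strongly feasible but not strongly optimal. Then $R^*$ is not sufficient, so some $d$ solves (4) with $R=R^*$ for some $A\in\mathbf A$ and $g\in\Gamma$. Choose $s\in\Omega$ whose region has $d$ in its closure. Then

$$z_jd_j=|d_j|\quad(j\in P\cup G),\qquad s_{ij}v_{ij}^Td=|v_{ij}^Td|\quad(\{i,j\}\in H).$$

For $j\in U\setminus P$, we have $r_j=0$ and $(A_\Delta)_{ij}=0$ for all $i\in R^*$. Hence $(g^s)^Td=\psi(d)\le g^Td<0$, and for $i\in R^*$,

$$(A_c-A_\Delta T_z)_{i,\cdot}d=(A_cd-A_\Delta|d|)_i\le A_{i,\cdot}d\le(A_cd+A_\Delta|d|)_i=(A_c+A_\Delta T_z)_{i,\cdot}d .$$

Thus $d$ solves (6).

*The number of systems.* Assume that $\Gamma_U\subseteq W$. All vectors (5) vanish outside $U$. Their restrictions to $U$ lie in $W$, either by this inclusion or by the definition of the spaces $W_i$. Lemma 3.1 gives $\rho\le\min\{m,n-t\}$. If $H=\emptyset$, then $\rho=|P|$ and $\Omega=\{\pm1\}^P$.

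In general, substitute $d_j=x_j^*u_j$ for $j\in S$, and $d_j=u_j$ otherwise. The hyperplanes become

$$u_j=0\quad(j\in P),\qquad u_i+u_j=0\quad(\{i,j\}\in H).$$

Consider the graph with edge set $H$ whose vertices are the elements of $P$ and the ends of these edges. Over its connected components, ranks add and numbers of regions multiply. Let a component have $n_a$ vertices and rank $\rho_a$.

- Suppose that it meets $P$ or contains an odd cycle. Then its equations force all its coordinates to vanish, so $\rho_a=n_a$. Off the hyperplanes $u_j=0$ and $u_i=\pm u_j$, the signs of the coordinates and the order of their absolute values determine the region. So there are at most $2^{\rho_a}\rho_a!$ regions.
- Otherwise it is bipartite. Changing the signs of the coordinates on one side turns its equations into $u_i=u_j$. So $\rho_a=n_a-1$, and there are at most $n_a!\le2^{\rho_a}\rho_a!$ regions.

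Multiplying these bounds gives $|\Omega|\le\prod_a2^{\rho_a}\rho_a!\le2^\rho\rho!$.

*Running time.* The first two conditions are checked in polynomial time. To list $\Omega$, fix the signs one at a time, and keep a partial sign vector only if its strict inequalities are solvable (see [1] for more refined methods). Every partial vector that is kept extends to a member of $\Omega$. Hence at most $2(|P|+|H|)|\Omega|$ linear feasibility problems are solved. All systems involved are homogeneous, so a strict inequality "$>0$" can be replaced by "$\ge1$". Each system is then tested in polynomial time. □

**Remark 3.1.** In forms (A) and (C), we have $U=S$ and $(A_\Delta)_{F,U}=0$. Then $f$ is nonincreasing, $R^*=F$, and $W$ is the row space of $(A_c)_{F,S}$. No submodular minimization is needed, and $\rho\le\operatorname{rank}(A_c)_{F,S}$ whenever $\Gamma_U\subseteq W$. In form (A) with $H=\emptyset$, the systems (6) are those of [16, Theorem 4.1], with the signs varied only on $P$. So that theorem is valid when $H=\emptyset$, and its exponent $n-t$ can then be replaced by $\rho$.

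Next, we give a test whose cost depends on degeneracy instead of rank. Put

$$B=(A_c)_{F,U},\qquad \delta=|F|-\operatorname{rank}B,\qquad \nu=t+|F\cap I|.$$

We call $\delta$ the *degeneracy* of $x^*$. When $(A_\Delta)_{F,U}=0$, it vanishes exactly if the constraints in $F$ and the active sign restrictions are linearly independent.

**Theorem 3.2.** *Let $x^*$ be strongly feasible, and assume that $(A_\Delta)_{E,\cdot}=0$ and $(A_\Delta)_{F,U}=0$. (This holds whenever $A$ is exact, and always in form (C).) In time $(\nu+1)^{\delta+1}L^{O(1)}$ one can compute a set $\mathcal D$ of at most $\nu^{\delta+1}$ vectors with the following property: $x^*$ is strongly optimal if and only if $\Gamma_U$ lies in the row space of $B$ and $\psi(d)\ge0$ for all $d\in\mathcal D$.*

**Proof.** Under the assumption, the rows in $E$ are exact. If $d_G\ge0$ and $i\in F\cap I$, the least value of $A_{i,\cdot}d$ is $\underline A_{i,\cdot}d$. By Lemma 2.2 and (4), $x^*$ is strongly optimal if and only if $\psi\ge0$ on the cone

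$$K=\{d:\ \underline A_{E,\cdot}d=0,\ \ \underline A_{F\cap I,\cdot}d\le0,\ \ d_G\ge0\}.$$

By (3), it is necessary that $\Gamma_U$ lie in the row space of $B$. Assume from now on that it does.

Collect $d_G$ and the slacks of the rows in $F\cap I$ into a vector $\lambda\in\mathbb R^\nu$. Then $K$ is described by $Bd_U+D\lambda=0$ and $\lambda\ge0$, for a fixed matrix $D$. Let the $\delta$ rows of $Y$ form a basis of the left kernel of $B$. A suitable $d_U$ exists precisely when $\lambda$ belongs to

$$K'=\{\lambda\ge0:\ YD\lambda=0\}.$$

For $\lambda\in K'$, let $d(\lambda)\in K$ have its $G$-part taken from $\lambda$ and its $U$-part equal to $-B^+D\lambda$, where $B^+$ is the pseudoinverse. Any other $d\in K$ with the same $\lambda$ differs from $d(\lambda)$ only on $U$, by an element of $\ker B$. Hence $\psi(d)=\psi(d(\lambda))$.

The map $\lambda\mapsto\psi(d(\lambda))$ is concave and positively homogeneous. It is therefore nonnegative on the pointed cone $K'$ if and only if it is nonnegative on the extreme rays. The support of an extreme ray is a minimal dependent set of columns of $YD$. Such a set has at most $\delta+1$ elements and determines the ray. We examine the at most $\nu^{\delta+1}$ nonempty sets of at most this size, and put into $\mathcal D$ one vector $d(\lambda)$ for each ray found. □

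## §4 Lower bounds

In this section, we show that the exponents obtained above are optimal under SETH [9]. This hypothesis states that for every $\varepsilon>0$ there is $q$ such that no algorithm decides satisfiability of $q$-CNF formulas in $N$ variables in time $O(2^{(1-\varepsilon)N})$. All three reductions use one construction.

**Lemma 4.1.** *Let $\Lambda_1,\dots,\Lambda_M$ be disjoint nonempty finite sets. Let each of their elements $a$ carry a vector $u(a)\in\mathbb Z^h$ and a number $\kappa(a)\in\mathbb Z$. Let $P_0\subseteq\{1,\dots,h\}$, let $H_0$ be the edge set of a simple graph on $\{1,\dots,h\}$, and put*

$$\omega(u)=\sum_{j\in P_0}|u_j|+\sum_{\{i,j\}\in H_0}|u_i+u_j|.$$

*There is an explicit problem of form (A), with exact $A$ and $b$, and a feasible vector $x^*$, such that*

$$n=h+\sum_\gamma|\Lambda_\gamma|,\qquad n-t=h,\qquad m=h+M-1,\qquad\delta=M-1,$$

*and $x^*$ is strongly optimal if and only if*

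$$\sum_{\gamma=1}^M\kappa(a^\gamma)-\omega\Big(\sum_{\gamma=1}^Mu(a^\gamma)\Big)\ge0\qquad\text{for all }a^1\in\Lambda_1,\dots,a^M\in\Lambda_M. \tag{7}$$

*If $H_0=\emptyset$, then $\mathbf Q=0$; otherwise every $Q$ is positive definite. If $P_0=\emptyset$, then $c$ is exact.*

**Proof.** Take nonnegative variables $w_1,\dots,w_h$ and $\lambda_a$, with the constraints

$$w-\sum_a\lambda_au(a)=e,\qquad\sum_{a\in\Lambda_\gamma}\lambda_a=\sum_{a\in\Lambda_1}\lambda_a\quad(\gamma=2,\dots,M).$$

Let $x^*$ be given by $w=e$ and $\lambda=0$. The stated values of $n$, $n-t$, $m$ and $\delta$ follow.

Put $\alpha=0$ if $H_0=\emptyset$, and $\alpha=h$ otherwise. Let $Q_c$ be $\alpha$ times the identity matrix. Let $Q_\Delta$ be the adjacency matrix of $H_0$ on the variables $w$, and zero elsewhere. If $H_0\neq\emptyset$, every $Q$ is strictly diagonally dominant with positive diagonal, and hence positive definite. The linear coefficient of $\lambda_a$ is $\kappa(a)$. That of $w_j$ is $[-\alpha-1,-\alpha+1]$ for $j\in P_0$, and $-\alpha$ otherwise.

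The feasible directions at $x^*$ are the vectors $d=(\sum_a\lambda_au(a),\lambda)$, where $\lambda\ge0$ has the same sum on each $\Lambda_\gamma$. For these vectors, (2) gives

$$\psi(d)=\sum_a\lambda_a\kappa(a)-\omega\Big(\sum_a\lambda_au(a)\Big).$$

The vectors $\lambda$ with common sum $1$ form a product of simplices, whose vertices select one element of each $\Lambda_\gamma$. Since $\psi$ is concave and positively homogeneous, it is nonnegative on all feasible directions if and only if (7) holds. Now apply Lemma 2.2 and (4). □

**Theorem 4.1.** *Assume SETH, and let $0<\varepsilon<1$ and $C\ge1$. Consider problems with exact $A$ and $b$, and put $\mu=\max\{m,n-t\}$.*

*(i) In each of the forms (A) and (C), strong optimality cannot be decided in time $O(2^{(1-\varepsilon)\mu}L^C)$, even if $\mathbf Q=0$.*

*(ii) In each of the forms (A) and (C), it cannot be decided in time $O((\mu!)^{1-\varepsilon}L^C)$, even if $c$ is exact and every $Q$ is positive definite.*

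*(iii) In form (A), for each fixed degeneracy $\delta\ge1$, it cannot be decided in time $O(n^{\delta+1-\varepsilon}(m+\ell)^C)$, even if $\mathbf Q=0$ and $n-t\le m$. Here $\ell$ is the largest bit length of an input number, and the zero Hessian is not stored.*

**Proof.** Fix $q$, and let $\Phi$ be a $q$-CNF formula in $N$ variables, with $N$ large. After deleting repeated clauses, it has $N^{O(1)}$ clauses. Implied constants may depend on $q$, $C$, $\varepsilon$ and, in (iii), on $\delta$.

*Construction for (i) and (ii).* Put $p=\lceil8Cq/\varepsilon\rceil$. Let $\beta=1$ in case (i), and $\beta=\lfloor\log_2N-2\log_2\log_2N\rfloor$ in case (ii). Put $k=p\lceil N/(p\beta)\rceil$, so that $k\beta=N+o(N)$.

After adding unused variables, divide the variables into $k$ groups of size $\beta$. Identify the $2^\beta$ assignments of a group with the odd integers of absolute value less than $2^\beta$. Let $\Theta$ be the set of the $2^\beta-1$ even integers of absolute value less than $2^\beta$. Any two distinct assignments of a group are then separated by an element of $\Theta$.

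Divide $\{1,\dots,k\}$ into $p$ blocks of equal size, and let $\mathcal V$ be the family of all unions of $q$ distinct blocks. It has $M=\binom pq$ members, and each $i$ belongs to $\eta=\binom{p-1}{q-1}$ of them. For $V\in\mathcal V$, let $\Lambda_V$ consist of the assignments $a=(a_i)_{i\in V}$ that satisfy all clauses whose variables lie in the groups indexed by $V$. If some $\Lambda_V$ is empty, then $\Phi$ is unsatisfiable and we stop.

Every clause is covered by some $V$. Hence $\Phi$ is satisfiable if and only if there is a *consistent* choice $(a^V)_{V\in\mathcal V}$, $a^V\in\Lambda_V$, that is, one in which $a_i^V$ does not depend on $V\ni i$.

Fix $V_0\in\mathcal V$. For $a\in\Lambda_V$, put $u(a)_i=a_i$ for $i\in V$, $u(a)_i=0$ for the other $i\le k$, and

$$\kappa(a)=\sum_{i\in V}\sum_{\theta\in\Theta}|a_i-\theta|-\begin{cases}1,&V=V_0,\\0,&V\ne V_0.\end{cases}$$

- In case (i), we have $\Theta=\{0\}$. Take $h=k$, $P_0=\{1,\dots,k\}$ and $H_0=\emptyset$.
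- In case (ii), add one new coordinate for each $\theta\in\Theta$, so that $h=k+2^\beta-1$. The $\theta$-coordinate of $u(a)$ is $-\eta\theta$ if $V=V_0$, and $0$ otherwise. Take $P_0=\emptyset$, and let $H_0$ join each of the first $k$ coordinates to each new one.

In both cases, the left-hand side of (7) equals

$$-1+\sum_{i=1}^k\sum_{\theta\in\Theta}\Big(\sum_{V\ni i}|a_i^V-\theta|-\Big|\sum_{V\ni i}(a_i^V-\theta)\Big|\Big). \tag{8}$$

The numbers $a_i^V-\theta$ are nonzero integers. So each term of the double sum is $0$ if these numbers have the same sign, and is at least $2$ otherwise. All terms vanish exactly when the choice is consistent. Thus (8) equals $-1$ for a consistent choice and is at least $1$ for any other choice. By Lemma 4.1, $x^*$ is strongly optimal if and only if $\Phi$ is unsatisfiable.

For form (C), replace the exact equations $Ax=b$ by $Ax\le b$ and $-e^TAx\le-e^Tb$. This preserves the feasible set and adds one constraint.

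*Running time in (i) and (ii).* We have $|\Lambda_V|\le2^{qk\beta/p}$. So the input length $L$ and the construction time are at most $2^{2qk\beta/p}N^{O(1)}$. By the choice of $p$,

$$L^C\le2^{(\varepsilon/4+o(1))N}.$$

Also $\mu=h+O(1)$. In case (i), this gives $\mu=N+O(1)$. In case (ii), we have $2^\beta\le N/(\log_2N)^2$, so

$$\mu=(1+o(1))\frac N{\log_2N},\qquad\mu!\le\mu^\mu\le2^{(1+o(1))N}.$$

In either case, an algorithm with the stated running time would decide satisfiability of $\Phi$ in time $2^{(1-3\varepsilon/4+o(1))N}=O(2^{(1-\varepsilon/2)N})$. Since $\varepsilon$ does not depend on $q$, this contradicts SETH.

*Proof of (iii).* Put $M=\delta+1$. Divide the variables into $M$ blocks of size at most $\lceil N/M\rceil$, and let $\Lambda_\gamma$ be the set of all assignments of block $\gamma$. The $h=N^{O(1)}$ coordinates are the pairs $(\chi,\pi)$, where $\chi$ is a clause and $\pi$ is an assignment of its variables that satisfies it. Let $P_0$ contain all coordinates, and let $H_0=\emptyset$.

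Put $\iota_1=1$ and $\iota_\gamma=0$ for $\gamma>1$. For $a\in\Lambda_\gamma$, let $\operatorname{dist}(a,\pi)$ count the variables on which $a$ and $\pi$ are both defined and differ. Writing $|\Phi|$ for the number of clauses, define

$$u(a)_{\chi,\pi}=\iota_\gamma-2\operatorname{dist}(a,\pi),\qquad\kappa(a)=\iota_\gamma(2|\Phi|-1)-e^Tu(a).$$

A choice $a^1,\dots,a^M$ is an assignment of all variables. Let $u=\sum_\gamma u(a^\gamma)$. Then $u_{\chi,\pi}=1$ if this assignment extends $\pi$, and $u_{\chi,\pi}\le-1$ otherwise. The left-hand side of (7) is therefore

$$2|\Phi|-1-\sum_{\chi,\pi}\big(u_{\chi,\pi}+|u_{\chi,\pi}|\big)=2\cdot\#\{\text{violated clauses}\}-1 .$$

Again, $x^*$ is strongly optimal if and only if $\Phi$ is unsatisfiable. Here $m+\ell=N^{O(1)}$, while $n$ and the construction time are at most $2^{N/M}N^{O(1)}$. The stated algorithm would thus decide satisfiability in time $2^{(1-\varepsilon/M)N}N^{O(1)}$ for every $q$, contradicting SETH. □

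**Remark 4.1.** Since $2^kk!=(k!)^{1+o(1)}$, parts (i) and (ii) match the two bounds of Theorem 3.1. They do so even with $\max\{m,n-t\}$ in place of $\min\{m,n-t\}$. For the problems in part (iii), each vector of $\mathcal D$ has at most $m+\delta+1$ nonzero entries. Theorem 3.2 can then be carried out in time $n^{\delta+1}(m+\ell+\log n)^{O(1)}$, which matches the exponent in part (iii).

## §5 Illustrative examples

The first example shows why the pairs in $H$ need separate treatment. The second shows the effect of passing from $F$ to $R^*$.

**Example 1.** Consider

$$\min\ x_1^2+x_2^2+[-1,1]x_1x_2\quad\text{s.t.}\quad x_1+x_2=2,\quad x_1,x_2\ge0,$$

and let $x^*=(1,1)^T$. If the uncertain coefficient equals $\xi$, the objective value at $(1+\tau,1-\tau)^T$ is $2+\xi+(2-\xi)\tau^2$. So $x^*$ is strongly optimal.

The systems of [16, Theorem 4.1] read

$$d_1+d_2=0,\qquad(2+h_1)d_1+(2+h_2)d_2<0,\qquad h_1,h_2\in\{\pm1\}.$$

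For $(h_1,h_2)=(1,-1)$, the vector $d=(-1,1)^T$ is a solution. Hence that criterion wrongly rejects $x^*$.

In Theorem 3.1, we have $g^0=(2,2)^T$, $v_{12}=(1,1)^T$, $P=\emptyset$ and $W=\operatorname{span}\{(1,1)^T\}$. Thus $\Gamma_U\subseteq W$ and $\rho=1$. The two systems (6) are $d_1+d_2=0$, $(2\pm1)(d_1+d_2)<0$, and neither is solvable.

**Example 2.** Let $n\ge4$, let $x^*=0$, and consider the problem of form (B)

$$\min\ [1,2]x_1\quad\text{s.t.}\quad[-2,-1]x_1+[0,1]x_2\le0,\quad-x_2\le0,\quad\sum_{j=1}^n[1,2]x_j\le0 .$$

All three constraints belong to $F$, and every column contains an uncertain entry. The orthant decomposition therefore produces $2^n$ systems.

We have $f(\emptyset)=f(\{2\})=f(\{1,2\})=0$ and $f(\{1\})=1$, while $f(R)\ge n-3\ge1$ whenever $3\in R$. So $R^*=\{1,2\}$, $W=\operatorname{span}\{e_1,e_2\}$, $\Gamma_U\subseteq W$ and $\rho=2$. In each of the four systems (6), the two constraint rows force $d_2\ge0$ and then $d_1\ge0$, while the last inequality requires $d_1<0$. Hence $x^*$ is strongly optimal.

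If the term $x_3$ is added to the objective, then $\Gamma_U\not\subseteq W$. In that case $x^*$ is rejected without testing any system (6).

## §6 Conclusion

We have characterized strong optimality of a given vector for IvCQP in general form, taking the symmetry of the Hessian into account. The number of linear systems is governed by a rank that is at most $\min\{m,n-t\}$. The bound is exponential in this rank if no uncertain Hessian entry joins two nonzero coordinates, and factorial in general. Under SETH, both bounds have optimal exponents in forms (A) and (C). So does the bound in terms of degeneracy, in form (A) with an exact constraint matrix. Our upper bounds also apply to form (B), with the exactness assumption in the case of Theorem 3.2, but we have not proved matching lower bounds for that form.
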